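# How Strongly Can a Causal Network Regularize a Tensor Decomposition? Sharp Thresholds for Long Gaussian Records

Claude

*Autonomous unpublished manuscript*

## Abstract

CaRTeD (Chen, Zhao, Reisi Gahrooei and Yue, 2025) fits a PARAFAC2 decomposition and a temporal causal network among its $R$ latent phenotypes with one least-squares objective. We determine how large the weight $\gamma$ of the network term can be. We study global minimizers with normalized loadings, long stationary Gaussian records, and sparsity penalties of smaller order than the sample size.

When the phenotypes are independent standard white noise and $P$ lags are fitted, the fitted network tends to the empty one below a threshold $\gamma^*$ and not above it. For $R\ge2$ we prove that $\gamma^*=1/(R-1)$ if and only if $2P\le R-1$. In that range, any larger $\gamma$ joins every pair of phenotypes by an edge of diverging weight. For general $R$ and $P$ we find $\gamma^*$ to leading order as $D=R+\sqrt{RP}\to\infty$.

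For stable true networks with unit noise variances, orthogonal loadings and well-conditioned spectra, the prediction risk passes from nearly optimal to nearly exponential in $D$ when $\gamma$ is of order $1/D$. Without normalization, the objective has no stationary point with nonzero trajectories.

## 1 Introduction

An electronic health record gives one matrix per patient, with a row for each visit. PARAFAC2 [2] summarizes these matrices by a few shared phenotypes and their trajectories. A dynamic Bayesian network can then be fitted to the trajectories, for example by DYNOTEARS [7].

Chen et al. [1] propose CaRTeD, which merges the two steps. The structural residual of the network is added to the reconstruction error, and the sum is minimized over the factors and the network together. They report better recovery than the two-step method and attribute it to the regularization that the network exerts on the trajectories. Their theory concerns stationary points.

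Two improvements suggest themselves: give the network term more weight, and optimize globally. This paper shows how far the two can be pursued together. The obstacle is that the trajectories are free variables. The optimizer can give up one phenotype and use it to store the values of all the others. An acyclic network then reads those values back and appears to predict almost perfectly.

**Research Gaps and Our Contributions.** Guarantees for least-squares network learning treat the variables as observed, and the analysis in [1] does not say what the joint objective estimates. Our first result shows that a normalization is needed. The other three concern global minimizers in the normalized, long-record Gaussian setting of Section 2.

- Without normalization, every stationary point has zero trajectories. Exact block minimization with positive sparsity penalties erases all edges after finitely many sweeps (Proposition 1).
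- On white noise with $R\ge2$, the largest safe weight is $1/(R-1)$ exactly when $2P\le R-1$. In that range the fitted graph jumps from empty to complete at this weight (Theorems 1 and 3).
- On white noise, we find the threshold with its leading constant as $D\to\infty$, uniformly in the ratio $P/R$. When $P/R\to\infty$ it is asymptotic to $0.997\ldots/\sqrt{RP}$ (Theorem 2).
- The order $1/D$ is also the limit for stable, well-conditioned true networks with unit noise variances and orthogonal loadings (Theorem 4).

**Literature Review.** Temporal regularization of factorizations includes TRMF [6], which learns autoregressive weights jointly with the factors, and tPARAFAC2 [4]. The model dCMF [5] takes its transition matrix as given and leaves learning it to future work. It is known that a penalty on one factor can be defeated by rescaling the others [3, 4]. Proposition 1 applies that observation to CaRTeD.

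For observed variables, least squares recovers the causal graph when the noise variances are equal [8], although it is sensitive to scaling [9]. Weighted sums of data error and equation error appear in system identification as misfit and latency [10]. Optimizing over incidental parameters [11], or choosing an unsuitable normalization [12], can cause inconsistency. We know of no earlier threshold for the weight in terms of $R$ and $P$.

Several tools are borrowed.

- Unit triangular matrices with prescribed singular values go back to Horn [13]; see also the geometric mean decomposition [14].
- Our lag filter uses the recurrence of the Geronimus polynomials for a circular arc.
- For $P=0$, the lower bound in Theorem 1 reduces to the classical olympiad inequality $\sum_i(R-1+x_i)^{-1}\le1$ for positive $x_i$ with product one. The work lies in allowing lags.
- Lemma 5 uses the convexity argument behind the Marx–Strohhäcker theorem.
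- Sharp Remez inequalities are known for scalar polynomials [15, 16]. Lemma 6 derives a bound for all singular values of a matrix polynomial from [15] and classical capacity estimates [17].

## 2 Problem Formulation

### 2.1 PARAFAC2 with a Dynamic Bayesian Network

Patient $k\le K$ has $I_k$ visits and data matrix $X_k$. Put $N=\sum_kI_k$. The trajectories $Z_k\in\mathbb R^{I_k\times R}$ obey the PARAFAC2 constraint
$$Z_k=U_kS_k,\qquad U_k=Q_kH,\qquad Q_k^\top Q_k=I,\qquad S_k\text{ diagonal}.$$
Let $L$ shift rows down by one and pad with zeros. For an acyclic $W$ and lag matrices $A=(A^{(1)},\dots,A^{(P)})$, the residual is
$$E_k=Z_k-Z_kW-\sum_{p=1}^PL^pZ_kA^{(p)}.$$
The joint objective is
$$F=\frac12\sum_k\Big(\|X_k-Z_kV^\top\|_F^2+\gamma_k\|E_k\|_F^2\Big)+\lambda_W\|W\|_1+\lambda_A\|A\|_1 .$$
In [1], $\gamma_k=1/I_k$ and $V$ is unconstrained.

**Proposition 1.** *Let $V$ be unconstrained, let $\gamma_k,\lambda_W,\lambda_A>0$, and let the data be arbitrary.*

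*(a) Every stationary point of $F$ has $Z_k=0$ for all $k$.*

*(b) Update the blocks $U$, $S$, $V$, $(W,A)$ cyclically. Suppose that the $U$-step is feasible and does not increase $F$, and that the other steps are exact. Then $Z_k\to0$, and $(W,A)=0$ in all but finitely many sweeps.*

So the conclusion in [1] that the whole algorithm converges to a stationary point can hold only with a zero reconstruction. This does not concern the two theorems in [1] about the inner loops.

### 2.2 The Normalized Problem

From now on the data have $R$ columns, as after an orthonormal reduction of noiseless rank-$R$ data. We restrict $V$ to a fixed set $\mathcal V$ of invertible matrices such that
$$I\in\mathcal V,\qquad \|V\|_F^2\le R\quad\text{for all }V\in\mathcal V.$$
Examples are known loadings, orthogonal loadings, and invertible loadings with unit columns. All results hold for every such $\mathcal V$.

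We use a common weight $\gamma_k=\gamma>0$. For records of length $n$ and loading columns of norm $\nu$, the weight in [1] corresponds to $\gamma=1/(n\nu^2)$.

Define
$$C(z)=\Big(I-W-\sum_pA^{(p)}z^p\Big)^\top,\qquad B(z)=C(z)V^{-1}.$$
A polynomial $B$ of this form is *admissible*. Write $\sigma_1\ge\dots\ge\sigma_R$ for the singular values of $B(e^{i\theta})$, and $\langle\cdot\rangle$ for the average over $\theta\in[-\pi,\pi]$. Measures of subsets of the circle are normalized in the same way.

Acyclicity gives $\det C(0)=1$, and the AM–GM inequality gives $|\det V|\le1$. By Jensen's formula,
$$|\det B(0)|\ge1,\qquad \Big\langle\sum_i\log\sigma_i^2\Big\rangle\ge0. \tag{1}$$

### 2.3 Long Records

Let the rows of each $X_k$ follow a centered stationary Gaussian process with continuous spectral density $f$, where $\kappa^{-1}I\preceq f\preceq\kappa I$. Our convention is $\mathbb E\,x_{t+j}x_t^\top=\langle e^{-ij\theta}f\rangle$.

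We fix $K,R,P,\gamma$, let $\min_kI_k\to\infty$, and assume $0\le\lambda_W,\lambda_A=o(N)$. A *joint fit* is any sequence of feasible points with $F\le\inf F+o(N)$. Set
$$M=I-(I+\gamma B^*B)^{-1},\qquad \mathcal J_{\gamma,f}(B)=\langle\operatorname{tr}fM\rangle .$$

**Lemma 1 (Limiting objective).** *Almost surely, every joint fit $\hat B$ satisfies $\mathcal J_{\gamma,f}(\hat B)\to\inf_B\mathcal J_{\gamma,f}(B)$, where $B$ ranges over the admissible polynomials.*

For white noise, $f=I$, the true network is empty and corresponds to $B=I$. With $m(x)=x/(1+x)$, the limiting objective is then
$$\mathcal J_\gamma(B)=\Big\langle\sum_im(\gamma\sigma_i^2)\Big\rangle,\qquad \mathcal J_\gamma(I)=R\,m(\gamma).$$

**Definition 1.** A weight $\gamma$ is *safe* if $\mathcal J_\gamma(B)\ge R\,m(\gamma)$ for every admissible $B$. The threshold $\gamma^*=\gamma^*(R,P)$ is the supremum of the safe weights.

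## 3 Methodology

### 3.1 Storing All Phenotypes in One

Fix $0<\eta<1$. Put $v_j=\eta^{j-1}\sqrt{1-\eta^2}$ for $j\le R$, and $\Theta=I-vv^\top$. The $j$th leading principal minor of $\Theta$ is $\eta^{2j}$. Cholesky factorization therefore gives a unit lower triangular $C_0$ with $C_0\Theta C_0^\top=\eta^2I$, that is, $C_0^\top C_0=\eta^2\Theta^{-1}$.

Let $\Pi$ be the orthogonal projector onto $v$. For a real polynomial $b$ of degree at most $P$ with $b(0)=1$, set
$$B(z)=C_0\big(I+(b(z)-1)\Pi\big).$$
This is admissible with $V=I$. Since $\Theta v=\eta^{2R}v$, on the unit circle we have
$$B^*B=\eta^2(I-\Pi)+\eta^{2-2R}|b|^2\,\Pi. \tag{2}$$

Take $b=1$ and $\eta$ small. The fitted scores at each visit then satisfy
$$z_1\approx-(\eta z_2+\eta^2z_3+\cdots).$$
The first phenotype is lost, at a cost of at most one. It now stores the others at successive scales, and the network recovers them in turn. As $\eta\to0$ the total cost tends to $1$, whatever the value of $R$.

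### 3.2 Using the Lags

With lags, it is enough to give up one phenotype on a fraction $\delta$ of the frequencies. For $0\le\delta<1$ define
$$g(\delta)=-\log\cos\frac{\pi\delta}2,\qquad h(\delta)=e^{-2Pg(\delta)/R},$$
and put $h(1)=0$. We will use the elementary bounds $g(\delta)\ge\delta^2$ and, for $\delta\le\frac12$, $g(\delta)\le2\delta^2$.

**Lemma 2 (Upper bound).** *For all $\gamma>0$ and $0<\delta\le1$,*
$$\inf_B\mathcal J_\gamma(B)\le\min\big\{1,\ (1+\pi\sqrt\gamma)\,\delta+R\,m(\gamma h(\delta))\big\}.$$

## 4 Theoretical Analysis

We now show that these constructions determine the threshold. Proofs are in Appendix A. Throughout, $y_i=\log(\gamma\sigma_i^2)$, $\Lambda(y)=m(e^y)$, and $T_{y_0}$ is the tangent line of $\Lambda$ at $y_0$.

### 4.1 Analysis with Few Lags

**Lemma 3 (Tangent bound).** *If $y_0\le-\log2$, then $T_{y_0}\le\Lambda$ on $(-\infty,\,y_0+e^{-y_0}]$. For $y_0=-\log2$ the inequality holds on $(-\infty,\log4]$.*

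**Lemma 4 (Monotonicity).** *If $\gamma<\gamma'$ and $\gamma'$ is safe, then $\gamma$ is safe. Moreover, along any admissible sequence with $\mathcal J_\gamma(B)\to R\,m(\gamma)$, every $\sigma_i$ tends to $1$ in measure.*

The next lemma limits how unevenly the largest singular value can be spread over the frequencies.

**Lemma 5 (Largest singular value).** *Let $B$ be admissible, $c=\langle y_1\rangle$, and $q\ge2P$ with $q>0$. Outside a finite set, $y_1-c$ is a uniform limit of functions $q\log|\varphi|$, where*
$$\varphi(z)=\prod_j(1-\zeta_jz)^{\alpha_j},\qquad|\zeta_j|\le1,\quad\alpha_j\ge0,\quad\sum_j\alpha_j=1,$$
*and the product is finite. Each such $\varphi$ has $\varphi(0)=1$ and $|\varphi-1|\le1$ on the closed disc. In particular $y_1\le c+q\log2$.*

**Theorem 1 (Exact threshold).** *Let $R\ge2$. If $2P\le R-1$, then $\gamma^*=1/(R-1)$. If $2P>R-1$, then $\gamma^*<1/(R-1)$.*

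For four phenotypes, the number used in [1], and one lag, the threshold is exactly $1/3$.

### 4.2 Analysis with Any Number of Lags

**Lemma 6 (Remez inequality for singular values).** *Let $B$ be a square matrix polynomial of degree at most $P$, and let $s>0$. Put $\delta_1=\langle\mathbf 1\{\sigma_1>s\}\rangle$ and $\delta=\langle\#\{i:\sigma_i>s\}\rangle$.*

*(a) If $\delta_1<1$, then $\max_\theta\sigma_1\le s\exp\big(P\tan(\pi\delta_1/2)\big)$.*

*(b) If $\delta<1$, then $\big\langle\sum_i\log^+(\sigma_i/s)\big\rangle\le P\,g(\delta)$.*

Part (b) does not depend on the size of the matrix. It yields a counterpart to Lemma 2.

**Lemma 7 (Lower bound).** *Let $\gamma\le\frac12$. For every admissible $B$ there is a $\delta\in[0,1]$ with*
$$\mathcal J_\gamma(B)\ge\big(1-2\gamma\log(e/\gamma)\big)\,\delta+R\,m(\gamma h(\delta)).$$

**Theorem 2 (Asymptotic threshold).** *Put $D=R+\sqrt{RP}$ and, with $\delta/0=\infty$,*
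$$\Gamma=\inf_{0<\delta\le1}\frac{\delta}{R\,(1-h(\delta))}.$$
*Then $1/(2D)\le\Gamma\le3/D$. As $D\to\infty$, uniformly in $R$ and $P$,*
$$\gamma^*=\big(1+O(D^{-1/2})\big)\,\Gamma.$$
*If $P/R\to\infty$, then*
$$\sqrt{RP}\;\gamma^*\longrightarrow\frac2\pi\min_{x>0}\frac{x}{1-e^{-x^2}}=0.997\ldots$$

### 4.3 Analysis of the Fitted Network

**Theorem 3 (White noise).** *In the setting of Section 2.3 with $f=I$, almost surely every joint fit has the following properties.*

*(a) If $\gamma<\gamma^*$, then $(\hat W,\hat A)\to0$.*

*(b) If $\gamma>\gamma^*$, then $\liminf\|(\hat W,\hat A)\|>0$.*

*(c) Suppose $R\ge2$, $2P\le R-1$ and $\gamma>1/(R-1)$. For every pair $i\ne j$, the largest absolute edge weight between $i$ and $j$, over both directions and lags $0,\dots,P$, tends to infinity.*

For a general true network we measure the fit by the prediction risk
$$\mathcal R(B)=\langle\operatorname{tr}fB^*B\rangle.$$
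This is the mean squared structural residual of the unregularized scores $V^{-1}x_t$. It is the population loss of the two-step method, and it equals $\lim_{\gamma\to0}\mathcal J_{\gamma,f}(B)/\gamma$.

**Theorem 4 (General networks).** *Let $B_0$ be admissible with orthogonal $V$, and let $\det B_0$ have no zero in the closed unit disc. In the setting of Section 2.3, take $f=(B_0^*B_0)^{-1}$ with $\kappa^{-1}I\preceq f\preceq\kappa I$, so that $\mathcal R(B_0)=R$. There is a constant $c_\kappa$, depending only on $\kappa$, such that almost surely every joint fit eventually satisfies the following.*

*(a) If $\gamma\le1/(40\kappa D)$, then $\mathcal R(\hat B)\le R\,(1+200\kappa^4\gamma^2)$ and $\max_\theta\|M\|\le5\kappa\gamma$.*

*(b) If $c_\kappa/D\le\gamma\le1$, then*
$$\mathcal R(\hat B)\ge\exp\left(\frac{D}{56\kappa^2\sqrt{\log(\gamma D)}}\right).$$

The filter $I-M$ is the smoothing that the network applies to a long record. In regime (a) it differs from the identity by at most $1/(8D)$.

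## 5 A Finite Example

The failure does not need long records. Take $R=4$, $\gamma=1$, any $P$, and any data with $X_k^\top X_k=I_k\cdot I$. These data satisfy the PARAFAC2 model exactly, with uncorrelated phenotypes.

If $(W,A)=0$, then for every $V\in\mathcal V$, convexity gives
$$F\ge\tfrac N2\operatorname{tr}(I+VV^\top)^{-1}\ge N.$$

Now take $V=I$, $A=0$, and the complete acyclic graph with $W_{ij}=-2^{j-i}$ for $i<j$. It has $\|W\|_1=22$. Put $G=(I-W)(I-W)^\top$ and $Z_k=X_k(I+G)^{-1}$. These trajectories are feasible, because $Z_k^\top Z_k/I_k$ does not depend on $k$.

The matrix $I+G^{-1}$ is tridiagonal, with diagonal $(2,6,6,6)$ and off-diagonal entries $-2$. Hence
$$F=\tfrac N2\operatorname{tr}(I+G^{-1})^{-1}+22\lambda_W=\tfrac{10}{13}N+22\lambda_W.$$
Take $\lambda_W=0.5$, as in the simulations of [1]. Then this complete graph beats every fit with an empty graph once there are $48$ visits in total.

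## 6 Discussion and Conclusion

In the setting studied here, the weight of the network term can be raised to order $1/(R+\sqrt{RP})$ and no further. On white noise we have the exact threshold for $2P\le R-1$ and its leading constant in all asymptotic regimes.

Better optimization can also give a worse answer. For $\gamma<1$ the true model $B=I$ is a local minimizer of $\mathcal J_\gamma$. Indeed, nearby polynomials have all $y_i<0$, where $\Lambda$ is convex, so (1) and Jensen's inequality apply. Thus for $\gamma^*<\gamma<1$, replacing a stationarity guarantee by global optimality would exclude the correct network.

The results have limits. With unit-norm loadings, the weight $1/I_k$ of [1] tends to zero on long records, so our failure results concern attempts to strengthen it. The constructed networks have large weights, and a sparsity penalty of order $N$, or a fixed penalty at moderate $N$, can suppress them. We make no claim about the experiments in [1], which use finitely many iterations. The exact threshold for many short records with lags remains open.

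## Appendix A: Proofs

### A.1 Proof of Proposition 1

Order the entries of $Z_k$ by visit and then by a topological order of $W$. In this order the linear map $Z_k\mapsto E_k$ is unit triangular, hence invertible. Put $c=\frac12\sum_k\gamma_k\|E_k\|_F^2$.

(a) The feasible curve $(S_k,V)\mapsto(sS_k,V/s)$ changes only $c$, which becomes $s^2c$. Stationarity forces $c=0$, so all $Z_k=0$.

(b) Stack the matrices $X_k$ into $X$ and the matrices $Z_kV^\top$ into $Y$. After an $S$-step, optimality under a common rescaling of the $S_k$ gives $\operatorname{tr}(X-Y)^\top Y=2c$. In particular $\|Y\|_F\le\|X\|_F$.

If $c>0$, the best rescaling of $V$ lowers $F$ by $2c^2/\|Y\|_F^2\ge2c^2/\|X\|_F^2$. The exact $V$-step does at least as well. Since $F\ge0$ never increases, the successive values of $c$ tend to zero.

The penalties keep $(W,A)$ in a compact set with $W$ acyclic. On that set the maps $Z_k\mapsto E_k$ have uniformly bounded inverses, so $Z_k\to0$.

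Finally, replacing $(W,A)$ by $(0,0)$ raises the quadratic term by at most $O\big(\sum_k\|Z_k\|_F^2\big)(\|W\|_1+\|A\|_1)$. It lowers the penalty by at least $\min(\lambda_W,\lambda_A)(\|W\|_1+\|A\|_1)$. So in all late sweeps an exact network step returns zero. ∎

### A.2 Proof of Lemma 1

*Upper bound.* Fix an admissible $B$. Apply the two-sided filter $I-M$ to the process $x_t$ to obtain $\tilde x_t$, and let $Z_k$ have rows $(V^{-1}\tilde x_t)^\top$. The expected cost per visit in $2F$ is
$$\big\langle\operatorname{tr}f\,\big(M^2+\gamma(I-M)B^*B(I-M)\big)\big\rangle=\mathcal J_{\gamma,f}(B).$$
Gaussian processes with a spectral density are mixing, so the empirical cost converges to this value. Zero padding changes only the first $P$ residuals of each record.

Likewise $Z_k^\top Z_k/I_k$ converges to a matrix $\Phi\succ0$ that does not depend on $k$. Multiply $Z_k$ on the right by $(Z_k^\top Z_k/I_k)^{-1/2}\Phi^{1/2}$, which tends to $I$. This changes $F$ by $o(N)$ and enforces the PARAFAC2 constraint with $H=\Phi^{1/2}$ and $S_k=\sqrt{I_k}\,I$. Taking a minimizing sequence of polynomials $B$ gives
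$$\limsup\,\tfrac2N\inf F\le\inf_B\mathcal J_{\gamma,f}(B)\quad\text{almost surely}.$$

*Lower bound.* Fix $n>P$ and cut each record into blocks of length $n$. Discard the leftover visits, the penalties, the PARAFAC2 constraint, and the first $P$ residuals of each block. Minimizing what remains over the trajectories leaves one quadratic form per block, with a matrix $0\preceq M_n(B)\preceq I$.

The empirical second moment of the blocks converges to their covariance $\Sigma_n$. Therefore, uniformly in $B$,
$$2F/N\ge\operatorname{tr}(\Sigma_nM_n(B))/n-o(1).$$

To compare this with $\mathcal J_{\gamma,f}$, arrange $\ell$ blocks on a cycle and keep all cyclic residuals. Call the resulting matrix $M^\circ$. Both $M^\circ$ and the block diagonal matrix with $\ell$ copies of $M_n(B)$ have the form $I-(I+\gamma\mathsf E^\top\mathsf E)^{-1}$. The two residual matrices $\mathsf E$ differ by the deletion of $\ell PR$ rows. So the difference of the two matrices has norm at most $1$ and rank at most $\ell PR$.

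Take traces against the block circulant matrix with symbol $f$, whose norm is at most $\kappa$. Divide by $n\ell$ and let $\ell\to\infty$. Convergence of Riemann sums gives
$$\mathcal J_{\gamma,f}(B)\le\operatorname{tr}(\Sigma_nM_n(B))/n+\kappa PR/n.$$
Since $n$ is arbitrary, $2F/N\ge\mathcal J_{\gamma,f}(B)-o(1)$ uniformly in $B$. The two bounds prove the lemma. ∎

### A.3 Proof of Lemma 2

Taking $b=1$ and $\eta\to0$ in (2) gives the bound $1$. This also covers $\delta=1$. If $P=0$ and $\delta<1$, the second bound follows from $B=I$.

Now let $P\ge1$ and $\delta<1$. Put $a=\sin(\pi\delta/2)$ and $\rho=\cos(\pi\delta/2)$, and define
$$b_0=b_1=1,\qquad b_{n+1}=(1+z)b_n-\rho^2z\,b_{n-1}.$$
Then $b=b_{P+1}$ has degree at most $P$, and $b(0)=1$.

Let $\vartheta=|\theta|/\pi>\delta$, and write $\cos(\theta/2)=\rho\cos\omega$ with $0<\omega<\pi$. The numbers $b_n(e^{i\theta})/(\rho e^{i\theta/2})^n$ satisfy the Chebyshev recurrence at $\cos\omega$. Their initial values give
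$$\frac{b_n(e^{i\theta})}{(\rho e^{i\theta/2})^n}=\cos n\omega-i\,\frac{\sin(\theta/2)}{\rho\sin\omega}\sin n\omega .$$
Here
$$\rho^2\sin^2\omega=\sin^2\tfrac\theta2-a^2=\sin\tfrac{\pi(\vartheta-\delta)}2\,\sin\tfrac{\pi(\vartheta+\delta)}2\ge(\vartheta-\delta)^2.$$
It follows that $|b|^2\le\rho^{2P}\big(1+a^2/(\vartheta-\delta)^2\big)$.

Choose $\eta^2=h(\delta)=\rho^{2P/R}$ in (2). Then $R-1$ singular values equal $\eta$. The remaining one contributes at most $1$ when $\vartheta\le\delta$. When $\vartheta>\delta$, it contributes at most
$$m(\gamma\eta^2)+\min\{1,\ \gamma a^2/(\vartheta-\delta)^2\}.$$
The last term integrates to at most $2a\sqrt\gamma\le\pi\delta\sqrt\gamma$. ∎

### A.4 Proof of Lemma 3

The function $\Lambda$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$. So it suffices to check the right endpoint.

Put $u=e^{-y_0}\ge2$. At $y_0+u$ we have $1-T_{y_0}=u/(1+u)^2$ and $1-\Lambda=u/(u+e^u)$. The claim is therefore $e^u\ge1+u+u^2$, which holds for $u\ge2$.

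For the last assertion, $T_{-\log2}(\log4)=\frac13+\frac29\log8<\frac45=\Lambda(\log4)$. ∎

### A.5 Proof of Lemma 4

Let $\psi$ be the Möbius map of $[0,1]$ with $\psi(m(\gamma x))=m(\gamma'x)$. It is increasing and strongly concave. Let $\xi=m(\gamma\sigma_i^2)$ for a uniformly random pair $(i,\theta)$. Since $\gamma'$ is safe, there is a constant $a=a(\gamma,\gamma')>0$ such that
$$\psi(m(\gamma))\le\mathbb E\,\psi(\xi)\le\psi(\mathbb E\,\xi)-a\operatorname{Var}\xi .$$
Hence $\mathbb E\,\xi\ge m(\gamma)$, so $\gamma$ is safe. If $\mathbb E\,\xi\to m(\gamma)$, then $\operatorname{Var}\xi\to0$, and every $\sigma_i\to1$ in measure. ∎

### A.6 Proof of Lemma 5

The function $t_n=\operatorname{tr}(\gamma B^*B)^n$ is a nonnegative trigonometric polynomial of degree at most $nP$. By the Fejér–Riesz theorem,
$$t_n=e^{nc_n}\prod_{j=1}^{nP}|1-\zeta_jz|^2,\qquad|\zeta_j|\le1.$$
Away from the zeros of $B$ we have $0\le n^{-1}\log t_n-y_1\le n^{-1}\log R$. Averaging gives $c_n\to c$. Take $\alpha_j=2/(nq)$, and assign the remaining weight $1-2P/q$ to $\zeta=0$.

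The logarithm maps the disc $|w-1|<1$ onto the convex set
$$\{x+iy:\ |y|<\pi/2,\ x<\log(2\cos y)\}.$$
For $|z|<1$, $\log\varphi(z)$ is a convex combination of points of this set. So $|\varphi-1|<1$ there, and the claim on the closed disc follows by continuity. ∎

### A.7 Proof of Theorem 1

Put $q=R-1$. For $\gamma>1/q$ we have $R\,m(\gamma)>1$, so Lemma 2 gives $\gamma^*\le1/q$. From now on $\gamma=1/q$, for which $R\,m(\gamma)=1$.

**Step 1: the case $2P>q$.** Use (2) with $b=(1-z)^P$. On the set $|\theta|\le\eta^{q/P}$, which has measure $\eta^{q/P}/\pi$, we have $\gamma\eta^{-2q}|b|^2\le1$. Thus
$$\mathcal J_\gamma(B)\le1-\frac{\eta^{q/P}}{2\pi}+\eta^2.$$
Since $q/P<2$, this is less than $1$ for small $\eta$. By continuity some smaller weight is also unsafe, and Lemma 4 gives $\gamma^*<1/q$.

**Step 2: reduction to one singular value.** Assume $2P\le q$. We must show $\mathcal J_\gamma(B)\ge1$. If $q=1$, then $P=0$ and $\sigma_1\sigma_2\ge1$, so $m(\sigma_1^2)+m(\sigma_2^2)\ge1$. Let $q\ge2$.

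By (1), $\sum_i\langle y_i\rangle\ge-R\log q$. Therefore $c=\langle y_1\rangle$ can be written as
$$c=-\log q+q\tau,\qquad\tau\ge0.$$
Put $w=e^{-\tau}$ and $y_0=\log(w/q)$. Then $\sum_{i\ge2}\langle y_i\rangle\ge qy_0$. By Lemma 5,
$$y_i-y_0\le(q+1)\tau+q\log2\le q\big(\tfrac32\tau+\log2\big)\le qe^\tau=e^{-y_0}.$$
Lemma 3 now gives $\sum_{i\ge2}\langle\Lambda(y_i)\rangle\ge q\Lambda(y_0)=qw/(q+w)$. So either of the following conditions implies $\mathcal J_\gamma(B)\ge1$:
$$\langle1-\Lambda(y_1)\rangle\le\frac{qw}{q+w}, \tag{3}$$
$$T_{-\log q}\le\Lambda\quad\text{on }(-\infty,\max_\theta y_1]. \tag{4}$$
For (4), sum the tangent bound over $i$ and use (1).

**Step 3: the case $q\ge4$.** If $w\ge2/e$, then $y_1\le c+q\log2\le-\log q+q$, and (4) holds by Lemma 3. So assume $w<0.74$.

The function $\Lambda$ is Lipschitz. By Lemma 5 it suffices to prove (3) with $y_1$ replaced by $c+q\log|\varphi|$. With $r=|\varphi|/w$, this reads
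$$\Big\langle\frac{q+w}{q+r^q}\Big\rangle\le w. \tag{5}$$
Consider
$$\Omega=1+(1+w)\operatorname{Re}\frac{w-\varphi}{w+\varphi}=1+(1+w)\frac{1-r^2}{|1+\varphi/w|^2}.$$
It is harmonic in the disc and continuous on its closure, so $\langle\Omega\rangle=\Omega(0)=w$. We show that $\Omega$ dominates the integrand of (5).

For $r\le1$, use $|1+\varphi/w|\le1+r$ to obtain
$$\Omega\ge1+(1+w)\frac{1-r}{1+r}\ge1+w(1-r)\ge1+\frac{w(1-r^q)}q\ge\frac{q+w}{q+r^q}.$$

For $r\ge1$, put $x=r^2-1$. The inequality $|\varphi-1|\le1$ gives $2\operatorname{Re}\varphi\ge|\varphi|^2$, so $|1+\varphi/w|^2\ge1+(1+w)r^2$. Hence
$$\Omega\ge\frac1{1+ax},\qquad a=\frac{1+w}{2+w}\le0.6351.$$
It remains to check that $(1+x)^{q/2}-w-(q+w)ax\ge0$. Since $q\ge4$,
$$(1+x)^{q/2}\ge1+\frac{qx}2+\frac{(qx)^2}{16},\qquad(q+w)a\le0.6351q+0.47\le0.7526\,q.$$
The expression to be checked is therefore at least
$$0.26-0.2526\,qx+\frac{(qx)^2}{16}\ge0.26-4(0.2526)^2>0.$$
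This proves (5).

**Step 4: the case $q\in\{2,3\}$.** Here $P\le1$, so Lemma 5 applies with exponent $2$. If $c\le0$, then $y_1\le\log4$, and (4) holds by Lemma 3. Otherwise put $u=e^{-c/2}<1$.

Define $\Psi(y)=1-\Lambda(y)$ for $y\ge0$ and $\Psi(y)=\frac12-\frac y4$ for $y<0$. This is a convex majorant of $1-\Lambda$. By the Poisson formula, each $\log|1-\zeta z|$ is an average of rotations of $\log|1-z|$. Lemma 5 and Jensen's inequality give
$$\langle1-\Lambda(y_1)\rangle\le\langle\Psi(2\log r)\rangle,\qquad r=|1-e^{i\theta}|/u.$$

The standard integral $\langle(a-b\cos\theta)^{-1}\rangle=(a^2-b^2)^{-1/2}$ gives $\langle(1+r^2)^{-1}\rangle=u/\sqrt{4+u^2}$. The excess $\Psi(2\log r)-(1+r^2)^{-1}$ vanishes for $r\ge1$. On $(0,1)$ it is decreasing, with integral $1-\pi/4$.

The density of $r$ is increasing on $(0,1)$, and the set $\{r<1\}$ has measure $\frac2\pi\arcsin\frac u2\le\frac u3$. So the mean excess is at most $(1-\pi/4)u/3<0.072u$. Therefore
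$$\langle1-\Lambda(y_1)\rangle\le u\Big(\frac1{\sqrt{4+u^2}}+0.072\Big)\le\frac{2u}{2\sqrt2+u}=\Big(\frac{\sqrt2}u+\frac12\Big)^{-1}.$$
For the second inequality, the function $2/(2\sqrt2+u)-(4+u^2)^{-1/2}$ has derivative at most $-0.136+0.125<0$ on $[0,1]$, and it exceeds $0.075$ at $u=1$.

To obtain (3) we need $1/w+1/q\le\sqrt2/u+1/2$. For $q=2$ this is an equality. For $q=3$, with $t=1/u\ge1$, it reads
$$3^{1/3}t^{2/3}+\tfrac13\le\sqrt2\,t+\tfrac12.$$
This holds at $t=1$, and the left side has the smaller derivative for $t\ge1$. ∎

### A.8 Proof of Lemma 6

Rescale so that $s=1$. Let $\mathcal E$ be the closed subset of the circle on which $\sigma_1\le1$. It has measure $1-\delta_1>0$. We use the following published facts about a scalar polynomial $b$ of degree at most $P$ with $|b|\le1$ on $\mathcal E$.

- By [15, Theorem 1.2], $|b|\le\cosh\big(P\operatorname{arcosh}\sec(\pi\delta_1/2)\big)$ on the circle.
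- By the Bernstein–Walsh lemma [17, §5.5], $\log|b|\le PG_{\mathcal E}$. Here $G_{\mathcal E}(z)=\int\log|z-\zeta|\,d\mu(\zeta)-\log\operatorname{cap}\mathcal E\ge0$, and $\mu$ is the equilibrium measure of $\mathcal E$.
- A compact subset of the unit circle of arc length $a$ has capacity at least $\sin(a/4)$ [17, §5.3]. Thus $\operatorname{cap}\mathcal E\ge\cos(\pi\delta_1/2)$.

Apply the first two facts to $u^*B(z)v$ for all unit vectors $u,v$, and take suprema. Since $\operatorname{arcosh}\sec t=\operatorname{arsinh}\tan t\le\tan t$, the first fact proves (a). The other two give
$$\langle\log^+\sigma_1\rangle\le P\langle G_{\mathcal E}\rangle=-P\log\operatorname{cap}\mathcal E\le Pg(\delta_1).$$

By (a), the remaining singular values contribute at most $(\delta-\delta_1)P\tan(\pi\delta_1/2)$. This is at most $P(\delta-\delta_1)g'(\delta_1)$, because $g'(\delta_1)=\frac\pi2\tan(\pi\delta_1/2)$. Convexity of $g$ proves (b). ∎

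### A.9 Proof of Lemma 7

Put $\ell=\log(1/\gamma)$ and $\delta=\langle\#\{i:y_i>\ell\}\rangle$. If $\delta\ge1$, then $\mathcal J_\gamma(B)\ge\Lambda(\ell)\ge1-\gamma$. This gives the claim with the value $1$ in place of $\delta$.

Otherwise put $\bar y_i=\min(y_i,\ell)$ and $y_0=\log(\gamma h(\delta))$. By (1) and Lemma 6(b),
$$\sum_i\langle\bar y_i\rangle\ge R\log\gamma-2Pg(\delta)=Ry_0 .$$
Since $\ell\le-y_0\le y_0+e^{-y_0}$, Lemma 3 applies to every $\bar y_i$. Hence
$$\mathcal J_\gamma(B)\ge R\Lambda(y_0)+\delta\big(\Lambda(\ell)-T_{y_0}(\ell)\big).$$
Finally, $\Lambda(\ell)\ge1-\gamma$ and
$$T_{y_0}(\ell)\le e^{y_0}(1+\ell-y_0)\le\gamma(1+2\ell),$$
because the middle expression increases with $y_0$ for $y_0\le\log\gamma$. ∎

### A.10 Proof of Theorem 2

Taking $\delta=1$ gives $\Gamma\le1/R$, which is at most $2/D$ when $P\le R$. For $P>R$, the choice $\delta=\sqrt{R/P}$ gives $h\le e^{-2}$, so $\Gamma\le1.2/\sqrt{RP}\le3/D$.

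For the lower bound, the ratio defining $\Gamma$ is at least $1/(2R)$ when $\delta\ge\frac12$. When $\delta\le\frac12$,
$$1-h\le\min\{1,\ 4P\delta^2/R\}\le2\delta\sqrt{P/R}.$$
Thus $\Gamma\ge1/(2D)$.

Next, for $0\le h\le1$,
$$\frac{\gamma(1-h)}{(1+\gamma)^2}\le m(\gamma)-m(\gamma h)\le\gamma(1-h).$$
By Lemma 7, a weight $\gamma\le\frac12$ is safe if $\gamma\le\Gamma\big(1-2\gamma\log(e/\gamma)\big)$. By Lemma 2, a weight is unsafe if $\gamma>\Gamma(1+\pi\sqrt\gamma)(1+\gamma)^2$.

For large $D$, the first condition holds at $\Gamma(1-4\sqrt\Gamma)$ and the second holds at $\Gamma(1+4\sqrt\Gamma)$. By Lemma 4, $\gamma^*$ lies between these values.

If $P/R\to\infty$, every $\delta$ whose ratio is at most $2\Gamma$ satisfies $\delta\le2R\Gamma\to0$. For these $\delta$ we have $g(\delta)=(1+o(1))\pi^2\delta^2/8$ uniformly. Substituting $x=\frac{\pi\delta}2\sqrt{P/R}$ gives the stated limit. ∎

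### A.11 Proof of Theorem 3

We use Lemma 1 throughout and omit hats.

(a) By Lemma 4, all $\sigma_i\to1$ in measure. By Lemma 6(a), the polynomials $B$ stay bounded. Take any convergent subsequence of $(B,V)$. The limit $B=\sum_pB_pz^p$ is unitary on the circle, so $\sum_p\|B_p\|_F^2=R$.

Since $|\det B(0)|\ge1$, the AM–GM inequality forces $B$ to be constant and orthogonal. Then $|\det V|=1$, and the same inequality makes $V$ orthogonal. So $C=BV$ is constant and orthogonal with unit diagonal, which means $C=I$.

(b) Suppose $\max_\theta\|C-I\|\le\varepsilon<1$. Then $B^*B\succeq(1-\varepsilon)^2(VV^\top)^{-1}$. The eigenvalues of $VV^\top$ have mean at most one, and $s\mapsto m(a/s)$ is convex and decreasing for $a>0$. Hence
$$\mathcal J_\gamma(B)\ge R\,m\big(\gamma(1-\varepsilon)^2\big).$$
Since $\gamma$ is unsafe, the right side exceeds $\inf\mathcal J_\gamma$ for some $\varepsilon>0$. A joint fit therefore eventually avoids this neighborhood of $C=I$.

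(c) Lemma 2 and Theorem 1 give $\inf\mathcal J_\gamma\le1\le\mathcal J_{\gamma^*}(B)\le\mathcal J_\gamma(B)$. Along the fit, therefore,
$$\mathcal J_\gamma(B)\to1,\qquad\mathcal J_\gamma(B)-\mathcal J_{\gamma^*}(B)\to0.$$
A finite limit point of $B$ would be nonzero by (1) and would make this difference positive. So $B\to\infty$, and Lemma 6(a) shows that $\sigma_1\to\infty$ in measure. Since $\mathcal J_\gamma(B)\to1$, we get $\sigma_2(B)\to0$ in measure. Because $\|V\|\le\sqrt R$, also $\sigma_2(C)\to0$ in measure.

Suppose that $C_{ij}$ and $C_{ji}$ stay bounded along a subsequence. Put $d=C_{ii}C_{jj}-C_{ij}C_{ji}$. Acyclicity gives $C_{ii}(0)=C_{jj}(0)=d(0)=1$, so these three polynomials have maximum modulus at least one on the circle.

By compactness, polynomials of degree at most $P$ satisfy $\|uv\|_\infty\ge a_P\|u\|_\infty\|v\|_\infty$ for some $a_P>0$. Apply this to $C_{ii}C_{jj}=d+O(1)$. It follows that all four entries of the principal submatrix on $\{i,j\}$ are $O(\|d\|_\infty)$.

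Lemma 6(a), applied to $d$ with degree $2P$, gives $|d|>e^{-2P-1}\|d\|_\infty$ on a set of measure at least $\frac12$. On that set the smaller singular value of the submatrix is bounded below by a positive constant. But it is at most $\sigma_2(C)$, a contradiction. ∎

### A.12 Proof of Theorem 4

**(a)** Put $\varepsilon=\gamma\kappa$. The hypothesis gives $\varepsilon R\le1/40$ and $\varepsilon^2RP\le1/1600$. Write
$$G=B^*B,\qquad G_0=f^{-1},\qquad Y=f^{1/2}Mf^{1/2}/\gamma .$$
Let $\nu_1\ge\dots\ge\nu_R$ be the eigenvalues of $Y$, and let $\mu_i=m(\gamma\sigma_i^2)$ be those of $M$. Then $\mu_i\le\varepsilon\nu_i$. Put
$$\chi(\nu)=\nu-1-\log\nu,\qquad\Delta=\Big\langle\sum_i\chi(\nu_i)\Big\rangle<\infty.$$

By Lemma 1, eventually $\mathcal J_{\gamma,f}(B)\le\mathcal J_{\gamma,f}(B_0)+\gamma\varepsilon^2R$. Using $(1+x)^{-1}\le1-x+x^2$, we obtain
$$\langle\operatorname{tr}Y\rangle\le R-\gamma\langle\operatorname{tr}G_0\rangle+2\varepsilon^2R. \tag{6}$$

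*Step 1: bounding $\Delta$.* The assumptions on $B_0$ give $\langle\log\det f\rangle=0$. So (1) yields $\langle\log\det Y\rangle\ge\langle\sum_i\log(1-\mu_i)\rangle$. Also
$$-\log(1-\mu_i)\le\mu_i+\mu_i^2+\log^+(\gamma\sigma_i^2),$$
as one checks separately for $\mu_i\le\frac12$ and $\mu_i>\frac12$. Combine these facts with (6) and with $\operatorname{tr}(M-\gamma G_0)=\gamma\operatorname{tr}G_0(Y-I)$:
$$\Delta\le2\varepsilon^2R+\varepsilon\Big\langle\sum_i|\nu_i-1|\Big\rangle+\Big\langle\sum_i\mu_i^2\Big\rangle+\Big\langle\sum_i\log^+(\gamma\sigma_i^2)\Big\rangle. \tag{7}$$

We bound the three averages in turn. For $|t|\le\frac12$ we have $t(\nu-1)-\chi(\nu)\le-t-\log(1-t)\le t^2$. Taking $t=\pm4\varepsilon$ gives
$$\varepsilon\Big\langle\sum_i|\nu_i-1|\Big\rangle\le\frac\Delta4+4\varepsilon^2R. \tag{8}$$

If $\nu_i\le2$, then $\mu_i^2\le4\varepsilon^2$. Otherwise $\mu_i^2\le\mu_i\le\varepsilon\nu_i\le7\varepsilon\chi(\nu_i)$. So the second average is at most $4\varepsilon^2R+7\varepsilon\Delta$.

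Let $\delta=\langle\#\{i:\gamma\sigma_i^2>1\}\rangle$. Each index counted here has $\mu_i>\frac12$ and $\nu_i>2$. Hence $\delta\le14\varepsilon\Delta$. By (6) we also have $\delta\le2.02\,\varepsilon R<\frac12$. Lemma 6(b) bounds the third average by
$$4P\delta^2\le113.2\,\varepsilon^2RP\,\Delta\le0.071\Delta.$$
Since $\frac14+\frac7{40}+0.071<\frac12$, inequality (7) gives $\Delta\le20\varepsilon^2R$.

*Step 2: bounding $B$.* Wherever $\sigma_1^2>4\kappa$, we have $\nu_1>3$ and $\chi(\nu_1)>0.9$. So this set has measure $\delta_1\le23\varepsilon^2R<\frac12$. By Lemma 6(a),
$$\max_\theta\sigma_1^2\le4\kappa e^{4P\delta_1}\le5\kappa .$$
Thus $\|M\|\le5\kappa\gamma$ and $\nu_i\le5\kappa^2$.

*Step 3: bounding the risk.* Use the identity $G=M/\gamma+M^2/\gamma+GM^2$. Together with (6), it gives
$$\mathcal R(B)\le R+2\varepsilon^2R+\gamma\langle\operatorname{tr}G_0(Y^2-I)\rangle+125\kappa^2\varepsilon^2R .$$
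Since $|\nu_i^2-1|\le6\kappa^2|\nu_i-1|$, inequality (8) bounds the trace term by $54\kappa^2\varepsilon^2R$. Hence $\mathcal R(B)\le R(1+181\kappa^4\gamma^2)$.

**(b)** Take $c_\kappa\ge e$ and put $\ell=\sqrt{\log(\gamma D)}\ge1$. We first show that
$$\inf\mathcal J_\gamma\le7R\ell/D.$$
If $P\le R$, this follows from the bound $1$ in Lemma 2. If $P>R$, put $\delta=\ell\sqrt{R/(2P)}\le\sqrt2\,R\ell/D$. When $\delta\ge1$, use the bound $1$ again. When $\delta<1$, we have $h(\delta)\le1/(\gamma D)$, and Lemma 2 gives
$$\inf\mathcal J_\gamma\le(1+\pi)\delta+R/D\le7R\ell/D.$$

Since $\kappa^{-1}\mathcal J_\gamma\le\mathcal J_{\gamma,f}\le\kappa\mathcal J_\gamma$, Lemma 1 shows that a joint fit eventually satisfies
$$\mathcal J_\gamma(B)\le Rx_0/2,\qquad x_0=28\kappa^2\ell/D.$$
For $c_\kappa$ large enough, $x_0\le\gamma/2\le\frac12$.

Suppose $\gamma\sigma_1^2\le x_0e^{1/x_0}$ everywhere. Then Lemma 3 at $y_0=\log x_0$, together with (1), gives $\mathcal J_\gamma(B)\ge R\,m(x_0)\ge2Rx_0/3$. This is a contradiction. As $\gamma\le1$, we conclude that $\max_\theta\sigma_1^2>x_0e^{1/x_0}$.

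By Parseval's identity and the Cauchy–Schwarz inequality,
$$\mathcal R(B)\ge\frac{\max_\theta\sigma_1^2}{\kappa(P+1)}\ge\frac{e^{1/x_0}}{\kappa D^3},$$
where we used $x_0\ge1/D$ and $P+1\le D^2$. Finally, $D\ge c_\kappa$ and $\ell\le\sqrt{\log D}$. So $\kappa D^3\le e^{1/(2x_0)}$ when $c_\kappa$ is large enough, and $\mathcal R(B)\ge e^{1/(2x_0)}$, as claimed. ∎
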